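# Hierarchical Overlapping Clustering on Graphs: A Short Proof of the Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Chen, Long and Fan (2025) showed that a recursive local search approximates dual hierarchical overlapping clustering within a factor of $\frac{2}{3\sqrt6}-\Theta(\frac{1+\epsilon}{n})$. We give a short proof of this theorem for the same algorithms, with the same running time and with the explicit factor $\frac{2}{3\sqrt6}-\frac{1+\epsilon}{n}$. The proof draws one random vertex from each of the three parts of a local optimum and tries the three swaps among them. A four-row table then shows that the cut carries at most about a third of the edge weight. We also show that the factor can be attained without local search, deterministically and in linear time.

## 1. Introduction

Hierarchical overlapping clustering (HOC) arranges the vertices of a graph into nested clusters that may share members. Pan et al. (2025) turned it into an optimization problem by extending the cost function of Dasgupta (2016) from trees to directed acyclic graphs. Their main result is a constant-factor guarantee for the dual problem, first for two overlapping clusters (their Theorem 3.1) and then for hierarchies of width at most $k$ (their Theorem 3.6).

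Their algorithm swaps vertices among three parts $A,B,C$ and outputs the clusters $A\cup B$ and $B\cup C$. The difficulty is to bound the weight between $A$ and $C$ when the search stops. The original proof, which is the only one we know of, derives three inequalities in the six weights within and between the parts. It combines them with a multiplier depending on $n$, solves for the cut weight, expands the resulting rational functions, and treats rounding separately. In this paper, we replace these steps by one expectation. We make the following contributions.

(1) **A short proof.** We observe that if the three kinds of swap are equally likely, then all uncut edges lose score at essentially the same rate, and cut edges gain at twice that rate. This bounds the cut at once (Lemma 3.3). The two guarantees follow (Theorems 3.1 and 3.5), with integer part sizes and an explicit error term. No outside result is used.

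(2) **Two supplements.** We give a short proof of the primal guarantee of Pan et al. (Theorem 3.4). We also attain the dual factor in time $O(n+m)$ by a different algorithm (Proposition 3.6). The main proof depends on neither.

### 1.1. Related work

**Hierarchical and overlapping clustering.** Moseley & Wang (2017) introduced the dual of Dasgupta's objective and analyzed average linkage, local search and random splitting for it. Orecchia et al. (2022) studied overlapping bipartition under ratio-cut objectives. The HOC cost function and Algorithms 1 and 2 below are due to Pan et al. (2025). We also follow them in comparing with the trivial upper bound on the optimum, in counting iterations, and in reducing $k$-HOC to its first split.

**Analysis of local search.** Algorithm 1 optimizes a surrogate of the objective, so it is non-oblivious in the sense of Khanna et al. (1998). Grover (1992) observed that, in several problems including graph partitioning, the average gain of a move is proportional to the gap between the current value and the mean value. Whitley et al. (2014) compute such averages one component at a time. We apply these ideas to the surrogate. The resulting inequality combines the same stopping conditions as that of Pan et al., in asymptotically the same proportions. Our contribution is to identify this combination as a uniform choice among three swaps, so that it can be read off from a single edge.

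## 2. The cost function for HOC

In this section, we recall the problem and isolate the one property of the cost function that we need.

**Preliminaries.** Let $G=(V,E,w)$ be a simple graph with $n\ge3$ vertices, $m\geq 1$ edges and positive edge weights of total $W$. Write $w(A)$ for the weight of the edges inside $A$, and $w(A,C)$ for the weight between disjoint sets $A$ and $C$. Running times count arithmetic operations, and $\log m$ is read as at least $1$.

**Definition 2.1** (HOC graph). An HOC graph $D$ is a directed acyclic graph, with arcs from children to parents, that has one sink (the root) and whose sources (the leaves) are the vertices of $G$. The parents of each node must be pairwise incomparable under reachability. We write $V(N)$ for the set of leaves that reach a node $N$. The *width* of $D$ is the largest number of pairwise incomparable non-leaf nodes.

For an edge $e=uv$, let $M_e$ be the set of nodes $N$ such that $u,v\in V(N)$ and no child of $N$ has this property. Let $\alpha_{u,N}$ be the probability of visiting $N$ when one starts at $u$ and repeatedly moves to a uniformly random parent. The *belonging factors* $(\beta_e^N)_{N\in M_e}$ are proportional to $\alpha_{u,N}\alpha_{v,N}$ and sum to $1$.

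**Definition 2.2** (cost functions). The primal cost and the dual value of $D$ are

$$H(D)=\sum_{e\in E}w(e)\sum_{N\in M_e}\beta_e^N\,|V(N)|,\qquad \mathrm{dual}(D)=nW-H(D).$$

The problem $k$-HOC-D is to maximize $\mathrm{dual}(D)$ over HOC graphs of width at most $k$. In 2-OC, one chooses a partition $(A,B,C)$ of $V$, and $D$ consists of the root, the leaves and the two clusters $A\cup B$ and $B\cup C$. The dual and primal versions are called 2-OC-D and 2-OC-P. An edge is *cut* if it joins $A$ to $C$.

Every dual value is at most $nW$. Hence $\mathrm{dual}(D)\ge\rho\, nW$ implies the approximation factor $\rho$.

*Property* 2.3 (First split). Let $(A,B,C)$ be a partition of $V$ with $|A|=|C|=s\ge1$. Suppose that $D$ has nodes with leaf sets $A\cup B$ and $B\cup C$, and that every non-root node has at most $n-s$ leaves. Then

$$\mathrm{dual}(D)\ge s\,\bigl(W-w(A,C)\bigr).$$

*Proof.* An uncut edge $e$ lies in $A\cup B$ or $B\cup C$, and hence in some child of the root. So the root is not in $M_e$, and $e$ contributes at most $(n-s)w(e)$ to $H(D)$. A cut edge contributes at most $nw(e)$. $\square$

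## 3. The algorithm for $k$-HOC

We treat 2-OC first and then pass to $k$-HOC. Fix $\epsilon>0$ and put

$$\rho=\frac{2}{3\sqrt6}-\frac{1+\epsilon}{n}.$$

In running times we assume $\epsilon\le n$, since otherwise $\rho<0$.

### 3.1. The approximation guarantee for 2-OC

**The algorithm.** The parameters are those of Pan et al., with the size $pn$ rounded down:

$$p=\frac1{\sqrt6},\qquad x=\frac{p}{1+2p}=\sqrt{3/2}-1,\qquad s=\lfloor pn\rfloor\ge1,\qquad t=n-2s\ge1.$$

They satisfy

$$\frac st\;\le\;\frac{p}{1-2p}\;=\;2+x\;=\;\frac1{2x},\tag{1}$$

because each of the last three expressions equals $1+\sqrt{3/2}$.

Give an edge the *score* $0$ if it is cut, $1+x$ if it lies inside $B$, and $1$ otherwise. The surrogate objective is the total weighted score

$$F=W-w(A,C)+x\,w(B)\le 2W.$$

> **Algorithm 1** Local search for 2-OC (Pan et al., 2025)
>
> 1. Take any partition $(A,B,C)$ with sizes $(s,t,s)$ that leaves a heaviest edge uncut.
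> 2. While some swap of two vertices in different parts increases $F$ by more than $\epsilon F/n^2$, perform any such swap.
> 3. Return $(A,B,C)$.

**Theorem 3.1.** *Algorithm 1 runs in time $O(\epsilon^{-1}n^4\log m)$ and returns a solution of dual value at least $\rho\,nW$. In particular, it is a $\rho$-approximation for 2-OC-D.*

The idea is that a random swap helps a cut edge twice as much as it harms any other edge. The search therefore cannot stop while much more than a third of the weight is cut. We first bound the time and then make this idea exact.

**Lemma 3.2.** *Algorithm 1 runs in time $O(\epsilon^{-1}n^4\log m)$.*

*Proof.* Initially $F\ge W/m$, and always $F\le2W$. The number of swaps is therefore at most $\ln(2m)/\ln(1+\epsilon/n^2)\le(1+n^2/\epsilon)\ln(2m)$. Once the weight from each vertex to each part is computed, a swap can be evaluated in constant time. So a round takes time $O(n^2)$. $\square$

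**Lemma 3.3.** *The output of Algorithm 1 satisfies $s\,(W-w(A,C))\ge\rho\,nW$.*

*Proof.* Choose $a\in A$, $b\in B$ and $c\in C$ independently and uniformly. Apply each of the three swaps among them, separately, to the output partition. The table lists $s$ times the expected change in the score of a fixed edge. The types $CC$ and $CB$ are symmetric to $AA$ and $AB$.

| Edge | $a\leftrightarrow b$ | $b\leftrightarrow c$ | $a\leftrightarrow c$ | Sum, using (1) |
|---|---|---|---|---|
| $AC$ | $1$ | $1$ | $2-2/s$ | $4-2/s$ |
| $AA$ | $0$ | $0$ | $-2$ | $-2$ |
| $BB$ | $-2xs/t$ | $-2xs/t$ | $0$ | $\ge-2$ |
| $AB$ | $x-x/t$ | $-s/t$ | $0$ | $\ge-2-1/(2s)$ |

To check the entries, note that a vertex is chosen with probability $1/s$ in $A$ or $C$, and $1/t$ in $B$. A score changes only when exactly one endpoint moves. In that case:

- an $AC$ edge gains $1$;
- an $AA$ edge loses $1$ if the endpoint moves to $C$;
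- a $BB$ edge loses $x$;
- an $AB$ edge gains $x$ if its $A$-end moves to $B$, and loses $1$ if its $B$-end moves to $C$.

Every row sum is at least $-2-2/s$, and the sum for a cut edge exceeds this bound by $6$. On the other hand, the search has stopped, so each of the three swaps gains at most $2\epsilon W/n^2\le\epsilon W/(3s^2)$. Summing over the edges with their weights gives

$$6\,w(A,C)-\Bigl(2+\frac2s\Bigr)W\;\le\;\frac{\epsilon W}{s}.$$

Since $s>pn-1$, it follows that

$$s\,\bigl(W-w(A,C)\bigr)\ge\Bigl(\frac{2s-1}{3}-\frac\epsilon6\Bigr)W\ge\Bigl(\frac{2pn}{3}-1-\frac\epsilon6\Bigr)W\ge\rho\,nW.\qquad\square$$

Lemmas 3.2 and 3.3, together with Property 2.3, prove Theorem 3.1.

**Remark.** Pan et al. do not specify how $pn$ is rounded. Any other choice $s=pn+O(1)$ changes the bounds on the row sums by $O(1/n)$. The same proof then gives the factor $\frac{2}{3\sqrt6}-O(\frac{1+\epsilon}{n})$.

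**The guarantee for 2-OC-P.** Let $d_{max}$ and $d_{avg}$ be the maximum and average weighted degrees. We also recover Theorem 3.3 of Pan et al. The proof is in Appendix A.

**Theorem 3.4.** *Algorithm 1 is a $(1-\rho)(1+d_{max}/d_{avg})$-approximation for 2-OC-P.*

### 3.2. The approximation guarantee for $k$-HOC

Let $2\le k\le n$. The algorithm for $k$-HOC applies Algorithm 1 recursively. Pan et al. choose the next cluster to split by the normalized dual value of its split. The guarantee holds for every such rule.

> **Algorithm 2** Recursive splitting for $k$-HOC (Pan et al., 2025)
>
> 1. Start with the root cluster $V$.
> 2. While there are fewer than $k$ unsplit clusters and one of them has at least three vertices, choose such a cluster. Run Algorithm 1 on its induced subgraph, and make the two resulting clusters its children. (An edgeless subgraph is split arbitrarily with the prescribed sizes.)
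> 3. Attach each vertex to the unsplit clusters that contain it.
> 4. Merge equal clusters, and delete every arc whose ends are joined by another directed path.

The output is feasible. Every arc leads from a set to a strict superset, so merging creates no cycle and changes no leaf set. Deleting the redundant arcs preserves reachability and makes the parents of each node incomparable. Finally, at most $k$ chains cover the clusters before Step 4, and they remain chains afterwards. So the width is at most $k$.

**Time complexity.** Algorithm 1 is run at most once for each of at most $2k-1$ clusters, including the runs needed for the selection rule of Pan et al. Step 4 takes time $O(n^3)$. The total is $O(k\epsilon^{-1}n^4\log m)$.

**Theorem 3.5.** *Algorithm 2 returns an HOC graph of dual value at least $\rho\,nW$. In particular, it is a $\bigl(\frac{2}{3\sqrt6}-\frac{1+\epsilon}{n}\bigr)$-approximation for $k$-HOC-D.*

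*Proof.* Let $(A,B,C)$ be the first split. The clusters $A\cup B$ and $B\cup C$ appear in the output and have size $n-s$. The leaf set of every non-root node lies in one of them. Now apply Property 2.3 and Lemma 3.3. $\square$

**A linear-time alternative.** A uniformly random partition with sizes $(s,t,s)$ also cuts about a third of the weight, in the spirit of the random splitting of Moseley & Wang (2017). If one only wants some algorithm with the factor above, it suffices to derandomize this partition by the method of conditional expectations (Erdős & Selfridge, 1973).

**Proposition 3.6.** *The factor $\frac{2}{3\sqrt6}-\frac1n$ can be achieved deterministically in time $O(n+m)$, both for 2-OC-D and for $k$-HOC-D with any $k\ge2$.*

*Proof.* Place the vertices into $A,B,C$ one at a time. Let $U$ be the set of unplaced vertices, and put $u=|U|$, $q_A=s-|A|$ and $q_C=s-|C|$. A uniformly random completion to sizes $(s,t,s)$ has expected cut weight

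$$\Phi=w(A,C)+\frac{q_C\,w(A,U)+q_A\,w(C,U)}{u}+\frac{2q_Aq_C\,w(U)}{u(u-1)},$$

where terms with a zero denominator are omitted. The value $\Phi$ is a weighted average of its values after the feasible placements of the next vertex, so some placement does not increase it. We find that placement, and update the four weights in $\Phi$, by scanning the edges at the vertex. The total time is $O(n+m)$.

The final cut weight is at most the initial value of $\Phi$, which is

$$\frac{2s^2}{n(n-1)}W\le\frac{n}{3(n-1)}W\le\frac{s+1}{3s}W.$$

By Property 2.3, the dual value is at least $\frac{2s-1}{3}W\ge(\frac{2pn}{3}-1)W$. The solution has width $2$, so it is feasible for every $k\ge2$. $\square$

## 4. Conclusions and future work

**Conclusions.** The approximation guarantee of Pan et al. follows from the effect of three random swaps on a single edge. Up to lower-order terms, at least $2/3$ of the weight is uncut, and each uncut unit earns at least $n/\sqrt6$. A random partition achieves the same bound in expectation, which leads to a linear-time algorithm.

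**Future work.** By Proposition 3.2 of Pan et al., complete graphs prevent any improvement of the constant for 2-OC-D relative to $nW$. A better factor for that problem would need a sharper upper bound on the optimum, for instance from a semidefinite relaxation.

## References

Dasgupta, S. A cost function for similarity-based hierarchical clustering. In *Proceedings of the 48th ACM Symposium on Theory of Computing*, 2016.

Erdős, P. and Selfridge, J. L. On a combinatorial game. *Journal of Combinatorial Theory, Series A*, 14:298–301, 1973.

Grover, L. K. Local search and the local structure of NP-complete problems. *Operations Research Letters*, 12:235–243, 1992.

Khanna, S., Motwani, R., Sudan, M., and Vazirani, U. On syntactic versus computational views of approximability. *SIAM Journal on Computing*, 28:164–191, 1998.

Moseley, B. and Wang, J. R. Approximation bounds for hierarchical clustering: Average linkage, bisecting k-means, and local search. In *Advances in Neural Information Processing Systems 30*, 2017.

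Orecchia, L., Ameranis, K., Tsourakakis, C., and Talwar, K. Practical almost-linear-time approximation algorithms for hybrid and overlapping graph clustering. In *Proceedings of the 39th International Conference on Machine Learning*, 2022.

Pan, Y., Chen, R., Long, P., and Fan, B. Hierarchical overlapping clustering on graphs: Cost function, algorithm and scalability. In *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267:47565–47589, 2025.

Whitley, D., Sutton, A. M., Ochoa, G., and Chicano, F. The component model for elementary landscapes and partial neighborhoods. *Theoretical Computer Science*, 2014.

## A. Supplement on the primal problem

*Proof of Theorem 3.4.* Put $r=d_{max}/d_{avg}\ge1$. By Theorem 3.1, the output has primal cost at most $(1-\rho)nW$. It suffices to show that every 2-OC solution has cost $H\ge nW/(1+r)$.

Let the smaller cluster $N$ have $\nu n$ vertices, so that the other has at least $(1-\nu)n$. Put $y=(1+r)\nu$. Every edge costs at least $\nu n$ per unit of weight, which settles the case $y\ge1$.

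If $y<1$, then $\nu<1/2$. An edge not inside $N$ costs at least $(1-\nu)n$ per unit of weight, and $w(N)\le d_{max}\,\nu n/2=r\nu W$. Hence

$$\frac{H}{nW}\ge\nu+(1-2\nu)(1-r\nu)=1-y+2r\nu^2.$$

Multiplying by $1+r$ and using $2r\ge1+r\ge2$, we obtain

$$\frac{(1+r)H}{nW}\ge2(1-y)+y^2=1+(1-y)^2\ge1.\qquad\square$$
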